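\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Exc}{\operatorname{Exc}}
\newcommand{\Mm}{\mathfrak{M}}
\newcommand{\cA}{\mathcal{A}}
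\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Fmono}{\mathcal{F}_{\uparrow}}
\newcommand{\Gmono}{\mathcal{G}_{\mathrm{mono}}}
\newcommand{\Gconst}{\mathcal{G}_{\mathrm{const}}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\dhat}{\widehat{d}}
\newcommand{\bstar}{\beta_{\star}}
\newcommand{\Cat}{\mathrm{Cat}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Recalibration without Chaining:\\
Short Proofs of the Compound Minimax Rate and the Identification Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor is to be recalibrated on $m$ questions from $n$ labels each. How much theory is needed to
find the best achievable error? \citet{LY} proved that, for monotone maps within sup-distance $\tau$ and
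variation $V$ of a common shape, the minimax compound risk has order
$(mn)^{-2/3}+\min\{\tau^2,1/n\}+\min\{\tau^2,V^2,(V/n)^{2/3}\}$, and that a three-stage least-squares
procedure attains it adaptively. Their proof uses bracketing entropy, chaining with truncation, and
peeling. We prove the full theorem, for the same procedure and with no logarithmic loss, using none of
these. The key is an inequality for a simple random walk, obtained by cutting a vector into level sets
and applying the maximal inequality for one exponential supermartingale. A single symmetrization then
handles all three stages, and a single family of staircases gives the lower bound. We also give a short
proof of their companion theorem on the identification regret. For constant maps it yields the exact
order $\bstar^{-n}/\sqrt n$, where $\bstar\approx3.583$; the polynomial factor had been left open.
\end{abstract}

\setcounter{tocdepth}{2}
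{\small\tableofcontents}

\section{Introduction}\label{sec:intro}

Consider $m$ binary prediction problems, or \emph{questions}, served by one predictor. On question $j$
a reported probability $p$ corresponds to a true probability $g_j(p)$, and only $n$ labels are available
to learn the nondecreasing map $g_j$. \citet{LY} determined exactly how much the questions can help one
another. Their answer has three simple terms, but its proof passes through much of empirical process
theory. Which property of the problem does that theory detect, and can it be used directly?

The property is that the level sets of a function of small variation consist, on average, of few
intervals. On intervals the noise is a random walk, and random walks are controlled by martingales. This
paper turns these two observations into a complete proof.

\paragraph{What is proved: the rate and the procedure.}
The main theorem of \citet[Section~3.2]{LY} is restated here as Theorem~\ref{thm:rate}. If the maps
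deviate from a common monotone shape by at most $\tau$ in sup-norm and $V$ in variation, the minimax risk
is, up to universal constants,
\begin{equation}\label{eq:Phi}
  \Phi=(mn)^{-2/3}+\min\{\tau^2,1/n\}+\min\{\tau^2,V^2,(V/n)^{2/3}\}.
\end{equation}
Moreover, a specified procedure attains $\Phi$ without being told $\tau$, $V$ or the law of the reported
probabilities. We keep this procedure unchanged and cover the whole range of parameters.

\paragraph{The companion result: an identification limit.}
The second theorem of \citet[Section~4.2]{LY} concerns maps drawn from an unknown prior. It bounds the
loss caused by the fact that the law of the data does not determine the Bayes rule. It is logically
independent of the first, and we prove it as Theorem~\ref{thm:eb}.

\paragraph{Contributions (Table~\ref{tab:compare}).}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{An upper bound without entropy} (Lemma~\ref{lem:walk}, Proposition~\ref{prop:ls}). We bound
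  the offset Rademacher complexity of a variation ball directly. The only probabilistic theorem needed is
  the maximal inequality for nonnegative supermartingales. The resulting least-squares bound has the
  explicit constant $2000$. The corresponding bounds of \citet{LY} have the constant $10^8$ and also
  depend on an unspecified entropy constant.
\item \textbf{One construction for the lower bound} (Appendix~\ref{app:lower}). Staircases on cells of
  equal mass give all three terms, with no change of variable and no reduction to small $\tau$ and $V$.
\item \textbf{Explicit indistinguishable priors} (Theorem~\ref{thm:eb}). Two explicit densities replace a
  duality argument in moment space. A short addition to the upper bound then determines the polynomial
  factor for constant maps, which is part of open problem~1 of \citet{LY}.
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
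\begin{tabular}{@{}L{2.6cm}L{7.2cm}L{5.4cm}@{}}
\toprule
Step & Proof of \citet{LY} & This paper\\
\midrule
Size of the classes & Cited bracketing theorem for monotone functions; Jordan decomposition; localized
  brackets & Level sets and one supermartingale\\
Least squares & Chaining with Bernstein truncation; two peeling arguments; integration of tails
  & One symmetrization, in expectation\\
Misspecified correction & Helly selection; closedness in $L_2$; Hilbert projection
  & Comparison with any member of the class\\
Hold-out & Separate Bernstein argument & The same least-squares bound\\
Lower bound & Quantile transport; three hypercubes; reduction to $\tau,V\le1/8$
  & One staircase family, used twice\\
\bottomrule
\end{tabular}
\caption{What the two proofs of Theorem~\ref{thm:rate} use.}
\label{tab:compare}
\end{table}

\paragraph{Related work.}
We know of no other proof of either theorem than that of \citet{LY}. The reduction of least squares to
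an offset Rademacher complexity is due to \citet{LRS}, who bound this complexity for nonparametric
classes by chaining. The penalized interval averages in our key lemma also appear in the pointwise
analysis of total variation denoising by \citet{Cha}. Our step is to use them to control a whole
variation ball at once. Appendix~\ref{app:related} attributes the remaining ideas.

\paragraph{Scope and organization.}
No lemma of \citet{LY} is assumed. Section~\ref{sec:setting} fixes notation. Section~\ref{sec:rate}
states the rate theorem and the two inequalities behind it, and Section~\ref{sec:eb} states the
identification theorem. Section~\ref{sec:discussion} comments on the method. The complete proofs are in
Appendices~\ref{app:rate} and~\ref{app:eb}, which can be read independently.

\section{Setting}\label{sec:setting}

The model is that of \citet{LY}. Let $\mu$ be a Borel probability measure on $[0,1]$, let $\norm\cdot$ be
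the norm of $L_2(\mu)$, and let $[n]=\{1,\dots,n\}$. We write $a\lesssim b$ if $a\le Cb$ for a universal
constant $C$.

\subsection{Questions and deviations}

The set of nondecreasing maps $[0,1]\to[0,1]$ is $\Fmono$. A vector $v\in\R^N$ has variation
$\TV(v)=\sum_{i<N}\abs{v_{i+1}-v_i}$. The variation of a function is the supremum of this quantity over
its values at finite increasing sequences of points. Put
\[
  \cD(\tau,V)=\{d:[0,1]\to\R:\ \sup\abs d\le\tau,\ \TV(d)\le V\},
  \qquad\text{so that }\Fmono\subseteq\cD(1,1).
\]

\begin{definition}[Model and class]
Given $g_1,\dots,g_m\in\Fmono$, one observes independent pairs $(P_{jk},Y_{jk})$, $j\in[m]$, $k\in[n]$.
Here $P_{jk}\sim\mu$, and given $P_{jk}$ the label $Y_{jk}$ is Bernoulli with mean $g_j(P_{jk})$. The
tuple $(g_j)$ belongs to $\Theta(\tau,V)$ if some nondecreasing \emph{witness} $g_0:[0,1]\to\R$ satisfies
$g_j-g_0\in\cD(\tau,V)$ for all $j$.
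\end{definition}

\subsection{The risk and two forms of the rate}

Taking the infimum over all jointly measurable, possibly randomized, estimators, define
\[
  \Mm_{m,n}(\tau,V;\mu)=\inf_{\gh}\ \sup_{(g_j)\in\Theta(\tau,V)}\ \frac1m\sum_{j=1}^m\E\norm{\gh_j-g_j}^2 .
\]
Alongside $\Phi$ we use
\[
  \Psi=(mn)^{-2/3}+\min\{\tau^2,\ 1/n+(V/n)^{2/3}\},\qquad
  r=\min\bigl\{\tau,\ \max\{n^{-1/2},(V/n)^{1/3}\}\bigr\}.
\]
If $V\ge n^{-1/2}$ then $V^2\ge(V/n)^{2/3}\ge1/n$, and otherwise both inequalities are reversed. In
either case the larger of the last two terms of~\eqref{eq:Phi} equals $r^2$. The last term of $\Psi$ lies
between $r^2$ and $2r^2$. Hence
\begin{equation}\label{eq:compare}
  \text{both $\Phi$ and $\Psi$ lie between }(mn)^{-2/3}+r^2\text{ and }(mn)^{-2/3}+2r^2 .
\end{equation}

\section{What the rate needs: one random walk}\label{sec:rate}

\subsection{The procedure}

A least-squares \emph{fit} over $\Fmono$ or $\cD(\tau,V)$ means the right-continuous step function
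through the fitted values, extended as a constant beyond the extreme design points. It belongs to the
class. It is jointly measurable in the data and the argument, because the fitted values are the Euclidean
projection of the responses on a polytope that depends only on the ordering of the design points, ties
included.

\begin{definition}[The procedure $\gh^{\mathrm{ad}}$ of \citealp{LY}]\label{def:proc}
If $n=1$, use for every question the fit over $\Fmono$ to all $m$ pairs. If $n\ge2$ and $m\le2$, fit each
question separately over $\Fmono$. Otherwise let $A_j$ consist of the first $\lfloor n/2\rfloor$ pairs of
question $j$, let $B_j$ consist of the others, and proceed in three stages.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item \emph{Pool.} Let $\gh_0^{(-j)}$ be the fit over $\Fmono$ to the pairs in all $A_i$ with $i\ne j$.
\item \emph{Correct.} Let $\Lambda=\{(2^{-a},2^{1-b}):a,b=0,\dots,\lceil\log_2(mn)\rceil\}$. For
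  $\lambda=(\tau',V')\in\Lambda$, let $\dhat_j^{\,\lambda}$ be the fit over
  $\cD(\min\{2\tau',1\},\min\{2V',2\})$ to the residuals $Y_{jk}-\gh_0^{(-j)}(P_{jk})$ on $A_j$. Let
  $\gh_j^\lambda$ be $\gh_0^{(-j)}+\dhat_j^{\,\lambda}$ clipped to $[0,1]$.
\item \emph{Select.} Return $(\gh_j^\lambda)_{j\in[m]}$ for the first $\lambda$, in a fixed order, that
  minimizes $\sum_j\sum_{k\in B_j}(Y_{jk}-\gh_j^\lambda(P_{jk}))^2$.
\end{enumerate}
\end{definition}

The procedure is non-randomized and jointly measurable, and its only inputs are the data and $(m,n)$.

\subsection{The compound minimax rate}

\begin{theorem}[Compound minimax rate; \citealp{LY}]\label{thm:rate}
There is a universal constant $C$ such that, whenever $\mu$ is non-atomic, $m,n\ge1$, $\tau\in[0,1]$ and
$V\in[0,2]$,
\[
  \frac{\Phi}{1152}\ \le\ \Mm_{m,n}(\tau,V;\mu)\ \le\ C\,\Phi,
  \qquad\text{and}\qquad \Phi/2\le\Psi\le2\Phi .
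\]
This remains true if witnesses must take values in $[0,1]$. The procedure $\gh^{\mathrm{ad}}$ has risk at
most $C\Phi$ on $\Theta(\tau,V)$, even if $\mu$ has atoms.
\end{theorem}

\paragraph{Outline of the proof.}
For the lower bound, each step of a staircase is raised or not according to a hidden bit. Sharing the
bits among the questions gives $(mn)^{-2/3}$, and drawing them separately gives $r^2$. For the upper
bound, each stage of Definition~\ref{def:proc} is a least-squares fit, so we apply
Proposition~\ref{prop:ls} below three times.

\subsection{A random walk against a variation ball}

Let $\eps_1,\dots,\eps_N$ be independent uniform signs. The \emph{offset complexity} of a nonempty set
$\cA\subseteq\R^N$ is
\[
  W(\cA)=\E\sup_{v\in\cA}\sum_{i=1}^N(2\eps_iv_i-v_i^2).
\]

\begin{lemma}[Offset complexity]\label{lem:walk}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $\cA$ is finite, then $W(\cA)\le2\log\abs\cA$.
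\item If $\TV(v)\le V$ for all $v\in\cA$, then $W(\cA)\le1+8(NV^2)^{1/3}$.
\end{enumerate}
\end{lemma}

\paragraph{Why there is no logarithm.}
Part (a) is in \citet{LRS}; part (b) carries the proof. Allow the sum of the signs over any interval to
reach $2L$, and spread any excess evenly over the interval. The largest share that a given point can
receive has second moment $O(L^{-2})$. The allowances cost $O(LV)$ in total, since variation counts the
intervals in level sets. The shares cost $O(N/L^2)$, and $L=(N/V)^{1/3}$ balances the two. We add the
squared shares and never take their maximum over the $N$ points, so no factor $\log N$ arises.

\subsection{One least-squares bound for three stages}

\begin{proposition}[Least squares with independent pairs]\label{prop:ls}
Let $(X_i,Y_i)$, $i\in[N]$, be independent pairs in $\mathcal X\times[-1,1]$, and let $Q$ be the average
of their laws. Put $\eta(x)=\E_Q[Y\mid X=x]$, and let $\norm\cdot_Q$ be the norm of $L_2(Q)$. Let $\fhat$
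be a jointly measurable minimizer of $\sum_i(Y_i-f(X_i))^2$ over a class $\cF$ of measurable maps
$\mathcal X\to[-1,1]$. Then for every $f^\circ\in\cF$,
\[
  \E\norm{\fhat-\eta}_Q^2\ \le\ 26\norm{f^\circ-\eta}_Q^2+2000\cdot
  \begin{cases}
    (\log\abs\cF)/N&\text{if $\cF$ is finite},\\[2pt]
    1/N+(V/N)^{2/3}&\text{if $\mathcal X=[0,1]$ and $\cF\subseteq\cD(1,V)$}.
  \end{cases}
\]
\end{proposition}

The pairs may have different laws, as they do in pooling. The target $\eta$ may lie outside the class, as
it does in the correction. The class need not be convex, which covers the selection.

\section{What identification needs: two priors with equal moments}\label{sec:eb}

\subsection{Random maps and the regret}

\begin{definition}[Identification regret]
A \emph{prior} $G$ is the law of a jointly measurable random map $g:[0,1]\to[0,1]$. The data $D=(X,Y)$
consist of $X\sim\mu^{\otimes n}$, independent of the randomness generating $g$, and conditionally
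independent Bernoulli labels $Y_k$ with means $g(X_k)$. A \emph{rule} is a jointly measurable map
$(D,p)\mapsto\delta(D)(p)\in[0,1]$, and its risk is $\E_G\norm{\delta(D)-g}^2$. The least risk is the
Bayes risk, and $\Exc(\delta,G)$ is the risk of $\delta$ minus the Bayes risk. For $G$ in a class $\cG$ of
priors, let $[G]$ be the set of priors in $\cG$ under which $D$ has the same law as under $G$, and put
\[
  \Reg_n(G;\cG)=\inf_\delta\sup_{G'\in[G]}\Exc(\delta,G').
\]
\end{definition}

We write $\delta_G^*$ for the posterior mean, $\Gmono$ for the priors with nondecreasing paths, and
$\Gconst$ for those with constant paths. A member of $\Gconst$ is identified with the law $H$ of its value
$\theta\in[0,1]$. Let $\Cat=\sum_{k\ge0}(-1)^k(2k+1)^{-2}$ and $\bstar=2e^{2\Cat/\pi}=3.583\ldots$.

\subsection{The bounds for monotone and constant maps}

\begin{theorem}[Identification regret]\label{thm:eb}
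For every $\mu$ and $n\ge1$,
\[
  \max\Bigl\{\frac1{8\binom{2n}n},\ \frac{\bstar^{-n}}{36\sqrt n}\Bigr\}
  \ \le\ \sup_{H\in\Gconst}\Reg_n(H;\Gconst)\ \le\ \sup_{G\in\Gmono}\Reg_n(G;\Gmono)\ \le\ 2^{-n}.
\]
In fact $\Exc(\delta_G^*,G')\le2^{-n}$ for any two priors $G,G'\in\Gmono$ with the same law of $D$. For a
universal constant $C$,
\[
  \sup_{H\in\Gconst}\Reg_n(H;\Gconst)\ \le\ \min\{1,C/\sqrt n\}\,\bstar^{-n},
\]
so the $n$-th root of the left side tends to $1/\bstar$. For $n=1$ the lower bound $1/16$ is the Bayes
risk of the arcsine prior.
\end{theorem}

\citet{LY} prove this with $72$ in place of $36$ and without the factor $C/\sqrt n$.

\paragraph{Proof idea.}
Write $\theta=(1+\cos\varphi)/2$. For constant maps the data determine the cosine coefficients of the law
of $\varphi$ up to order $n$. If $F$ is analytic in the disc and $z=e^{i\varphi}$, the two functions
$\abs F\pm\operatorname{Re}(z^{n+1}F)$ are nonnegative and agree in these coefficients. This exhibits the
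hard pair of priors. The upper bounds $2^{-n}$ and $\bstar^{-n}$ follow the strategy of \citet{LY}, but do
not need their Chebyshev-radius representation.

\section{Discussion}\label{sec:discussion}

\paragraph{Where the assumptions enter.}
In the upper bound of Theorem~\ref{thm:rate}, the common law $\mu$ makes the pooled regression function
the plain average of the maps. After symmetrization only the order of the design points remains, so atoms
are harmless. Non-atomicity is used once, in the lower bound, to cut $[0,1]$ into cells of equal mass.

\paragraph{Open problems.}
Theorem~\ref{thm:eb} shows that $\sqrt n\,\bstar^n\sup_H\Reg_n(H;\Gconst)$ stays between two positive
constants; we do not know whether it converges. The conjecture of \citet{LY} that monotone priors also
have base $\bstar$ is not settled here.

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system. No proof relies on machine computation.

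\appendix

\section{Related work and limitations}\label{app:related}

\paragraph{Monotone and bounded-variation regression.}
The rate $n^{-2/3}$ for total variation methods was obtained from entropy bounds by \citet{MvdG}; see
also \citet{GLCS}. Projection arguments avoid entropy but lose logarithmic factors \citep{OvdG}. For
isotonic regression with fixed design, \citet{Zha} combines the min--max formula with martingale
inequalities. \citet{Cha} gives a min--max formula for the penalized total variation estimator, whose
noise term has the form of our $M_i$ in~\eqref{eq:M}, and \citet{CG} derive such formulas from level sets.
These arguments use the optimality conditions of a particular estimator. Lemma~\ref{lem:walk}(b) bounds a
supremum over the class, so it applies after symmetrization and tolerates the extra sup-norm constraint.
Its level-set identity is the discrete coarea formula. Its term $N/L^2$ has the order of the energy of a
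taut string in a tube of width $L$ around a Brownian path \citep{LS}.

\paragraph{Symmetrization and hypercubes.}
Proposition~\ref{prop:ls} adapts the method of \citet{LRS} to pairs with different laws, and its
contraction step is the classical one \citep{LT}. We prove both in full. The lower bound uses the method
of \citet{Ass}; step-function hypercubes under order restrictions go back at least to \citet{Bir}. The
choice of comparators for the three stages is that of \citet{LY}.

\paragraph{Moment problems.}
The moment range $4^{-n}$ and the quadratic structure behind~\eqref{eq:formula} are due to
\citet{Sk67,Sk68}. From \citet{LY} we take the matching of Chebyshev zeros to sorted values,
formula~\eqref{eq:formula} and its evaluation for the arcsine law, the Fej\'er--Riesz proof
of~\eqref{eq:szego}, the test polynomial $1+v_s/b_s$, and the idea of thinning the arcsine law on its
central half. They trace~\eqref{eq:szego} to \citet{GL}. The function $F$ in Appendix~\ref{app:pairs} is a
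classical Szeg\H{o}, or outer, function. We add the rearrangement proof of the matching inequality, the
explicit pair built from $F$, and the two-term test polynomial that gains $\sqrt n$.

\paragraph{Limitations.}
We reprove the two main theorems of \citet{LY} and not their other results, such as the separation from
per-question tuning. Our constants are not optimized.

\section{Proofs for the compound minimax rate}\label{app:rate}

The comparison of $\Phi$ and $\Psi$ in Theorem~\ref{thm:rate} follows from~\eqref{eq:compare}. We prove
the lower bound with $[0,1]$-valued witnesses and the upper bound with arbitrary witnesses, which covers
both conventions.

\subsection{The lower bound}\label{app:lower}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
\textbf{Step 1 (staircases).}
Given $N\ge1$ and $u\in(0,1]$, let $K=\lceil Nu^2\rceil$. Since $\mu$ has no atoms, we can cut $[0,1]$
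into consecutive intervals $I_1,\dots,I_K$ of mass $1/K$. For $\sigma\in\{0,1\}^K$ define the
nondecreasing function
\[
  g^\sigma=\frac14+\frac u8\,(b-1+\sigma_b)\quad\text{on }I_b .
\]
We use these functions in two ways.
\begin{itemize}[itemsep=1pt]
\item \emph{Shared bits.} Take $N=mn$ and $u=N^{-1/3}$, so that $(K-1)u\le Nu^3=1$. All questions have
  the same map $g^\sigma$, which is also the witness.
\item \emph{Separate bits} (if $r>0$). Take $N=n$ and $u=r$. Either $r\le n^{-1/2}$ and $K=1$, or
  $r\le(V/n)^{1/3}$ and $(K-1)u\le nr^3\le V$. So $(K-1)u\le V$ in both cases. Each question has its own
  $\sigma$, and the witness is $g^{(0,\dots,0)}$. The deviations have sup-norm at most $u/8\le\tau$ and
  variation at most $(K-1)u/8\le V$.
\end{itemize}
In both families $Ku\le3$, so all maps take values in $[\frac14,\frac58]$. Hence both families lie in
$\Theta(\tau,V)$.

\smallskip\noindent\textbf{Step 2 (one bit).}
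Let $p$ and $q$ be the densities of the data, together with any auxiliary randomness, at two members of a
family that differ in one bit. Exactly $N$ pairs change their law. For each of them the regression
function changes from some $g$ to some $g'$, by $u/8$ on one cell. Since $g'(1-g')\ge3/16$,
\[
  \int\frac{p^2}q=\Bigl(1+\int\frac{(g-g')^2}{g'(1-g')}\,d\mu\Bigr)^N
  \le\Bigl(1+\frac{u^2}{12K}\Bigr)^N\le e^{1/12}<2 .
\]
By Cauchy--Schwarz, $1\le\int\frac{pq}{p+q}\cdot\int\frac{p(p+q)}q$, so $\int\frac{pq}{p+q}\ge\frac13$.
For any statistic $T$ and numbers $a,a'$ with $\abs{a-a'}=u/8$, minimizing pointwise over $T$ gives
\[
  \frac12\int\bigl[p\,(T-a)^2+q\,(T-a')^2\bigr]\ \ge\ \frac{(u/8)^2}2\int\frac{pq}{p+q}\ \ge\ \frac{u^2}{384}.
\]

\smallskip\noindent\textbf{Step 3 (averaging).}
Draw all bits independently and uniformly. Fix $j$ and $x$, and condition on every bit except the one
that determines $g_j(x)$. Step~2 with $T=\gh_j(x)$ gives $\E(\gh_j(x)-g_j(x))^2\ge u^2/384$. Integrate
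over $x$ and average over $j$. The two families and~\eqref{eq:compare} now yield
\[
  \Mm_{m,n}(\tau,V;\mu)\ \ge\ \frac{\max\{(mn)^{-2/3},r^2\}}{384}\ \ge\ \frac\Phi{1152}. \qedhere
\]
\end{proof}

\subsection{The random walk}

We use the maximal inequality of \citet{Vil}: a nonnegative supermartingale that starts at $1$ ever
reaches the level $c>0$ with probability at most $1/c$.

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
(a) Since $\cosh x\le e^{x^2/2}$, every $v$ satisfies $\E\exp\sum_i(\eps_iv_i-v_i^2/2)\le1$. Summing over
$v\in\cA$ and using Jensen's inequality gives $e^{W(\cA)/2}\le\abs\cA$.

\smallskip\noindent(b) \textbf{Step 1 (intervals).}
Fix $L>0$. For an interval $I\subseteq[N]$ write $\eps(I)=\sum_{k\in I}\eps_k$, and define
\begin{equation}\label{eq:M}
  M_i=\max_{I\ni i}\frac{(\abs{\eps(I)}-2L)_+}{\abs I},
  \qquad\text{so that}\qquad
  \abs{\eps(I)}\le2L+\sum_{i\in I}M_i\quad\text{for every interval }I .
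\end{equation}
If $M_i>a>0$, then $\sum_{k\in I}(s\eps_k-a)>2L$ for some sign $s$ and some interval $I\ni i$. Split $I$
between $i$ and $i+1$. Then a partial sum of the terms $s\eps_k-a$, read leftwards from $i$ or rightwards
from $i+1$, exceeds $L$. For each of the four choices of sign and direction, these partial sums $S_t$ make
$e^{2aS_t}$ a supermartingale starting at $1$, because $\cosh(2a)\le e^{2a^2}$. Therefore
\[
  \P(M_i>a)\le4e^{-2aL},\qquad \E M_i^2\le\int_0^\infty8a\,e^{-2aL}\,da=\frac2{L^2}.
\]

\smallskip\noindent\textbf{Step 2 (level sets).}
Let $v\in\cA$ have coordinate mean $\bar v$, and put $w_i=v_i-\bar v$, so that $\abs{w_i}\le V$. For
$t>0$ split the sets $\{i:w_i>t\}$ and $\{i:w_i<-t\}$ into maximal intervals, and let $k(t)$ be the total
number of these intervals. With $w_0=w_{N+1}=0$, the sequence $w_0,\dots,w_{N+1}$ crosses the levels $t$
and $-t$ a total of $2k(t)$ times, for almost every $t$. Hence
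\[
  2\int_0^\infty k(t)\,dt=\sum_{i=0}^N\abs{w_{i+1}-w_i}\le3V .
\]
Applying~\eqref{eq:M} to each of the $k(t)$ intervals gives
\[
  \sum_i\eps_i\bigl(\one\{w_i>t\}-\one\{w_i<-t\}\bigr)\le2Lk(t)+\sum_iM_i\one\{\abs{w_i}>t\}.
\]
Integrating over $t>0$ gives $\sum_i\eps_iw_i\le3LV+\sum_iM_i\abs{w_i}$.

\smallskip\noindent\textbf{Step 3 (completing squares).}
Since $\sum_iw_i=0$ and $2xy-y^2\le x^2$,
\[
  \sum_i(2\eps_iv_i-v_i^2)=2\bar v\,\eps([N])-N\bar v^2+\sum_i(2\eps_iw_i-w_i^2)
  \le\frac{\eps([N])^2}N+6LV+\sum_iM_i^2 .
\]
The right side does not depend on $v$, and its mean is at most $1+6LV+2N/L^2$. Take $L=(N/V)^{1/3}$, or
let $L\to\infty$ if $V=0$.
\end{proof}

\subsection{Least squares}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
Write $\xi_i=(X_i,Y_i)$, let $Q_N$ be the empirical measure of the $\xi_i$, and put
$b=\norm{f^\circ-\eta}_Q$. To a function $f$ attach the following functions of $(x,y)$:
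\[
  h_f=f-f^\circ,\qquad \ell_f=(y-f)^2-(y-f^\circ)^2,\qquad \psi_f=6\ell_f-h_f^2 .
\]
Suprema over $f$ run over $\cF$ in the finite case and over all of $\cD(1,V)$ in the other case. The
latter are measurable, since the set of value vectors of $\cD(1,V)$ at finitely many points is separable
and depends only on the ordering of the points.

\smallskip\noindent\textbf{Step 1 (basic inequality).}
We have $Q\ell_f=\norm{f-\eta}_Q^2-b^2$, so $Qh_f^2\le2\norm{f-\eta}_Q^2+2b^2=2Q\ell_f+4b^2$. At
$f=\fhat$ we also have $Q_N\ell_f\le0$. Writing $Qh_f^2=3Qh_f^2-2Qh_f^2$, we get at $f=\fhat$
\[
  Qh_f^2-12b^2\ \le\ 6(Q-Q_N)\ell_f-2Qh_f^2\ =\ (Q-Q_N)\psi_f-(Q+Q_N)h_f^2 .
\]

\smallskip\noindent\textbf{Step 2 (symmetrization).}
Let $(\xi_i')$ be an independent copy of the sample. Its empirical measure has mean $Q$ and is independent
of $\fhat$, so it can replace $Q$ in the expectation of the right side. Thus
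\begin{align*}
  N\bigl(\E\,Qh_{\fhat}^2-12b^2\bigr)
  &\le\E\sup_f\sum_i\bigl[\psi_f(\xi_i')-\psi_f(\xi_i)-h_f(X_i')^2-h_f(X_i)^2\bigr]\\
  &\le2\,\E\sup_f\sum_i\bigl[\eps_i\psi_f(\xi_i)-h_f(X_i)^2\bigr].
\end{align*}
For the second line, exchange $\xi_i$ and $\xi_i'$ whenever $\eps_i=-1$. This preserves the joint law and
the quadratic terms, and multiplies $\psi_f(\xi_i')-\psi_f(\xi_i)$ by $\eps_i$. Then take the supremum
separately for the two samples.

\smallskip\noindent\textbf{Step 3 (contraction).}
The derivative of $\psi_f$ with respect to the value $f(x)\in[-1,1]$ is $-12(y-f)-2(f-f^\circ)$, so
$\abs{\psi_f-\psi_{f'}}\le28\abs{h_f-h_{f'}}$ pointwise. Condition on the sample and on all signs except
$\eps_i$, and let $R_f$ collect all terms other than $\eps_i\psi_f(\xi_i)$. Then
\begin{align*}
  \E_{\eps_i}\sup_f\bigl[\eps_i\psi_f(\xi_i)+R_f\bigr]
  &=\tfrac12\sup_{f,f'}\bigl[\psi_f(\xi_i)-\psi_{f'}(\xi_i)+R_f+R_{f'}\bigr]\\
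  &\le\tfrac12\sup_{f,f'}\bigl[28\abs{h_f(X_i)-h_{f'}(X_i)}+R_f+R_{f'}\bigr]
  =\E_{\eps_i}\sup_f\bigl[28\eps_ih_f(X_i)+R_f\bigr],
\end{align*}
where the absolute value is removed by the symmetry between $f$ and $f'$. Do this for $i=1,\dots,N$ in
turn. The bound of Step~2 becomes
\[
  2\,\E\sup_f\sum_i\bigl[28\eps_ih_f(X_i)-h_f(X_i)^2\bigr]=392\,\E\,W(\cA),
\]
where $\cA$ is the set of vectors $(h_f(X_i)/14)_{i\in[N]}$. Consequently
\[
  \E\norm{\fhat-\eta}_Q^2\le2\,\E\,Qh_{\fhat}^2+2b^2\le26b^2+\frac{784}N\,\E\,W(\cA).
\]
In the finite case apply Lemma~\ref{lem:walk}(a). In the other case list the $X_i$ in nondecreasing order.
Every vector in $\cA$ then has variation at most $V/7$, and Lemma~\ref{lem:walk}(b) applies. The resulting
constants $784\cdot2$ and $784\cdot8\cdot7^{-2/3}$ are below $2000$.
\end{proof}

\subsection{The three stages and the rate}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
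Let $\mu$ be arbitrary and $(g_j)\in\Theta(\tau,V)$. It suffices to show that the risk of
$\gh^{\mathrm{ad}}$ is $\lesssim\Psi$.

\smallskip\noindent\textbf{Step 1 (pool).}
Let $\gh_J$ be the fit over $\Fmono$ to $k$ pairs from each question in a nonempty set $J\subseteq[m]$.
The average law of these pairs has first marginal $\mu$ and regression function
$\bar g_J=\abs J^{-1}\sum_{i\in J}g_i\in\Fmono$. Proposition~\ref{prop:ls} with $f^\circ=\bar g_J$ gives
\begin{equation}\label{eq:pool}
  \E\norm{\gh_J-\bar g_J}^2\lesssim(k\abs J)^{-2/3}.
\end{equation}
Each $g_j-g_i$ lies in $\cD(2\tau,2V)$, by comparison with the witness, and in $\cD(1,2)$, as a
difference of two members of $\Fmono$. Averaging over $i\in J$ gives
\begin{equation}\label{eq:dev}
  g_j-\bar g_J\in\cD(\min\{2\tau,1\},\min\{2V,2\})\qquad\text{for all }j\in[m].
\end{equation}
If $n=1$, take $J=[m]$: the risk is $\lesssim m^{-2/3}+\tau^2=\Psi$. If $n\ge2$ and $m\le2$, take
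$J=\{j\}$: the risk is $\lesssim n^{-2/3}\le2\Psi$. From now on $m\ge3$ and $n\ge2$, so that $A_j$ and
$B_j$ each contain at least $n/3$ pairs.

\smallskip\noindent\textbf{Step 2 (correct).}
Rounding $(\tau,V)$ up to the grid gives $\lambda=(\tau',V')\in\Lambda$ with
\[
  \tau\le\tau'\le2\tau+\frac1{mn},\qquad V\le V'\le2V+\frac2{mn}.
\]
Fix $j$, put $J=[m]\setminus\{j\}$, and condition on the $A_i$ with $i\in J$. The residuals on $A_j$ lie
in $[-1,1]$ and have regression function $\eta=g_j-\gh_0^{(-j)}$. By~\eqref{eq:dev}, the function
$f^\circ=g_j-\bar g_J$ lies in the class over which $\dhat_j^{\,\lambda}$ is fitted. Put
$b=\norm{f^\circ-\eta}=\norm{\gh_0^{(-j)}-\bar g_J}$.

By Proposition~\ref{prop:ls}, the conditional mean of $\norm{\dhat_j^{\,\lambda}-\eta}^2$ is
$\lesssim b^2+1/n+(V'/n)^{2/3}$. It is also at most $(b+4\tau')^2$, because
$\abs{\dhat_j^{\,\lambda}-f^\circ}\le4\tau'$. Clipping cannot increase the distance to $g_j$, and
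$\E b^2\lesssim(mn)^{-2/3}$ by~\eqref{eq:pool}. Hence
\[
  \E\norm{\gh_j^\lambda-g_j}^2\lesssim(mn)^{-2/3}+\min\{\tau'^2,\ 1/n+(V'/n)^{2/3}\}\lesssim\Psi .
\]

\smallskip\noindent\textbf{Step 3 (select).}
Condition on all the $A_j$. Regard each hold-out pair as $((j,P_{jk}),Y_{jk})$, and each of the
$\abs\Lambda$ candidate tuples as one function on $\mathcal X=[m]\times[0,1]$. The selection is then least
squares over a finite class, with $N\ge mn/2$ pairs. Here $\eta(j,p)=g_j(p)$ and
$\norm f_Q^2=\frac1m\sum_j\norm{f(j,\cdot)}^2$. Apply Proposition~\ref{prop:ls} with the candidate of
Step~2 as $f^\circ$, and take expectations:
\[
  \frac1m\sum_j\E\norm{\gh_j^{\mathrm{ad}}-g_j}^2\lesssim\Psi+\frac{\log\abs\Lambda}{mn}\lesssim\Psi ,
\]
since $\log\abs\Lambda\le2\log(2+\log_2(mn))\lesssim(mn)^{1/3}$. This completes the proof of
Theorem~\ref{thm:rate}.
\end{proof}

\section{Proofs for the identification regret}\label{app:eb}

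This appendix proves Theorem~\ref{thm:eb}. Its middle inequality holds because enlarging the class of
priors enlarges every set $[G]$.

\paragraph{Conventions.}
Put $\theta=(1+\cos\varphi)/2$ and $z=e^{i\varphi}$, and let $\av\cdot$ denote the average over
$\varphi\in[-\pi,\pi]$. A law of $\varphi$ induces a law of $\theta$, and the uniform law induces the
arcsine law. Polynomials in $\theta$ of degree at most $n$ are exactly the cosine polynomials of degree at
most $n$. The function
\[
  T(\theta)=\tfrac12\,4^{-n}\cos((n+1)\varphi)
\]
is the monic Chebyshev polynomial of degree $n+1$ on $[0,1]$. Its zeros $a_0<\dots<a_n$ are real.

\subsection{The upper bound for monotone maps}

Let $\pi_{x,y}(g)=\prod_kg(x_k)^{y_k}(1-g(x_k))^{1-y_k}$. The data have density
$Z_G(x,y)=\E_G\pi_{x,y}(g)$ with respect to $\mu^{\otimes n}$ times counting measure. The posterior mean is
$\delta_G^*(x,y)(p)=\E_G[g(p)\pi_{x,y}(g)]/Z_G(x,y)$, taken to be $0$ where $Z_G=0$. Fubini's theorem and
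completion of the square give
\begin{equation}\label{eq:exc}
  \Exc(\delta,G)=\int\sum_yZ_G\,(\delta-\delta_G^*)^2\,d\mu^{\otimes(n+1)}(p,x).
\end{equation}

\noindent\textbf{Step 1 (one free moment).}
Let $G$ and $G'$ give the same law of $D$, so that $Z_G=Z_{G'}$ almost everywhere. Summing over the $y$
with $y_1=\dots=y_k=1$ shows that $\E[g(x_1)\cdots g(x_k)]$ is the same under both priors, almost
everywhere, for each $k\le n$. So for almost every $(t_0,\dots,t_n)=(p,x)$, every product of a proper
subfamily of $g(t_0),\dots,g(t_n)$ has the same mean under both. Put
$U=(\E_{G'}-\E_G)\prod_{i=0}^ng(t_i)$. Expanding $g(p)\pi_{x,y}(g)$ shows that
$Z_G\abs{\delta_{G'}^*-\delta_G^*}=\abs U$ almost everywhere. Hence $\abs U\le Z_G$ almost everywhere, and
\begin{equation}\label{eq:plug}
  \Exc(\delta_G^*,G')=\int\sum_{y:\,Z_G>0}\frac{U^2}{Z_G}\,d\mu^{\otimes(n+1)}
  \le2^n\int\abs U\,d\mu^{\otimes(n+1)} .
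\end{equation}

\noindent\textbf{Step 2 (rearrangement).}
Let both priors be monotone. Sort the $t_i$ and put $\theta_i=g(t_i)$, so that
$\theta_0\le\dots\le\theta_n$. We claim that some index $k$ satisfies
$\abs{\theta_i-a_i}\le\abs{\theta_k-a_i}$ for all $i$. Otherwise each $k$ has an index $i(k)$ with
$\abs{\theta_k-a_{i(k)}}<\abs{\theta_{i(k)}-a_{i(k)}}$. The map $k\mapsto i(k)$ has a cycle. Matching
$\theta_k$ with $a_{i(k)}$ along this cycle strictly lowers $\sum_i(\theta_i-a_i)^2$. This contradicts the
rearrangement inequality, by which the sorted matching minimizes that sum.

It follows that $\prod_i\abs{\theta_i-a_i}\le\abs{T(\theta_k)}\le\frac12\,4^{-n}$. By Step~1,
$U=(\E_{G'}-\E_G)\prod_i(\theta_i-a_i)$, so $\abs U\le4^{-n}$ almost everywhere. Now~\eqref{eq:plug} gives
$\Exc(\delta_G^*,G')\le2^{-n}$, and therefore $\Reg_n(G;\Gmono)\le2^{-n}$. \qed

\subsection{Constant maps: the upper bounds}

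\textbf{Step 1 (a formula).}
Put $v_s=\theta^s(1-\theta)^{n-s}$ and $b_s=\int v_s\,dH$, so that $Z_H(x,y)=b_s$ when $y$ has $s$ ones.
The $v_s$ span the polynomials of degree at most $n$. Hence, within $\Gconst$, the set $[H]$ consists of
the laws with the same first $n$ moments as $H$. It is convex and weakly compact, so it contains laws
$H_+$ and $H_-$ with the largest and smallest moment of order $n+1$. Let $\rho=\int T\,d(H_+-H_-)$ be the
difference of these moments. Then
\begin{equation}\label{eq:formula}
  \Reg_n(H;\Gconst)=(\rho/2)^2S,\qquad S=\sum_{s:\,b_s>0}\binom ns\frac1{b_s}.
\end{equation}
Indeed, by~\eqref{eq:plug} the posterior mean of $(H_++H_-)/2$ has excess at most $(\rho/2)^2S$ on $[H]$.
Conversely, by~\eqref{eq:exc} and $(\delta-a)^2+(\delta-a')^2\ge(a-a')^2/2$, the excesses of any rule at
$H_+$ and $H_-$ add up to at least $\rho^2S/2$.

\smallskip\noindent\textbf{Step 2 (an integral).}
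The set $\cC=\{8\theta(1-\theta)\ge1\}=\{\sin^2\varphi\ge\frac12\}$ has $\av{\one_\cC}=\frac12$ and is
symmetric under $\theta\mapsto1-\theta$. Integrating the series
$\log(2\sin\varphi)=-\sum_{k\ge1}\cos(2k\varphi)/k$ over $[\pi/4,\pi/2]$, where it converges uniformly,
gives $\Cat/2$. So for every $s$,
\begin{equation}\label{eq:cat}
  \av{\one_\cC\log v_s}=\frac n2\av{\one_\cC\log(\theta(1-\theta))}
  =\frac{2n}\pi\int_{\pi/4}^{\pi/2}\log\frac{\sin\varphi}2\,d\varphi=\frac n2\log\frac{\bstar}8 .
\end{equation}

\smallskip\noindent\textbf{Step 3 (test polynomials).}
Let $\Pi$ be a strictly positive cosine polynomial of degree at most $n$. The Fej\'er--Riesz theorem
\citep[Section~1.2]{Sze} states that $\Pi=\abs{q(z)}^2$ for a real polynomial $q$ of degree at most $n$
with no zero in the closed unit disc. The mean value property of $\log\abs q$ gives
$q(0)^2=e^{\av{\log\Pi}}$. The function $\operatorname{Re}(z^{-n-1}q(z)^2)$ is at most $\Pi$ in absolute
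value, and it equals $q(0)^2\cos((n+1)\varphi)$ plus a cosine polynomial of degree at most $n$.
Integrating it against $H_+-H_-$ gives
\begin{equation}\label{eq:szego}
  \rho\le4^{-n}e^{-\av{\log\Pi}}\int\Pi\,dH .
\end{equation}
For $b_s>0$ take $\Pi=1+v_s/b_s$. Then $\int\Pi\,dH=2$ and $\log\Pi\ge\one_\cC\log(v_s/b_s)$,
so~\eqref{eq:cat} and~\eqref{eq:szego} give $(\rho/2)^2\le(2\bstar)^{-n}b_s$. Summing
in~\eqref{eq:formula} yields $\Reg_n(H;\Gconst)\le\bstar^{-n}$.

\smallskip\noindent\textbf{Step 4 (the additional factor $n^{-1/2}$).}
Let $b_t$ be the smallest positive one among $b_0,\dots,b_n$, and take $\Pi=1+v_s/b_s+v_t/b_t$. To bound
$\Pi$ from below, keep the term with the larger index on $\cC\cap\{\theta>\frac12\}$ and the term with the
smaller index on the other half of $\cC$. With the positive constant
$\kappa=\av{\one_{\cC\cap\{\theta>1/2\}}\log\frac\theta{1-\theta}}$, this gives
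\[
  \av{\log\Pi}\ge\frac n2\log\frac{\bstar}8+\kappa\abs{s-t}-\frac14\log(b_sb_t).
\]
Since $\int\Pi\,dH=3$ and $b_t\le b_s$, \eqref{eq:szego} gives
$(\rho/2)^2\le\frac94(2\bstar)^{-n}e^{-2\kappa\abs{s-t}}b_s$. Insert this in~\eqref{eq:formula}, use
$\binom ns\le2^n/\sqrt n$, and sum the geometric series. The result is
$\Reg_n(H;\Gconst)\le\frac94\coth(\kappa)\,\bstar^{-n}/\sqrt n$. \qed

\subsection{Constant maps: two explicit pairs}\label{app:pairs}

\textbf{The arcsine prior.}
Let $\varphi$ be uniform on the solutions of $z^{n+1}=1$, or on those of $z^{n+1}=-1$. In both cases
$\cos(j\varphi)$ has mean zero for $1\le j\le n$, as it does under the arcsine law, while
$T=\pm\frac12\,4^{-n}$. So the arcsine law has $\rho\ge4^{-n}$. The Beta integral gives
\[
  b_s=\frac{(2s)!\,(2n-2s)!}{4^n\,s!\,(n-s)!\,n!},\qquad
  S=\frac{4^n}{\binom{2n}n}\sum_{s=0}^n\binom{2n}{2s}=\frac{16^n}{2\binom{2n}n}.
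\]
By~\eqref{eq:formula} the regret is at least $1/(8\binom{2n}n)$. For $n=1$ the posterior is
$\mathrm{Beta}(\frac12,\frac32)$ or its reflection. Its variance, and hence the Bayes risk, is $1/16$.

\smallskip\noindent\textbf{A prior with a rare label pattern.}
Let $k=\lfloor n/2\rfloor$ and $w(\varphi)=-k\log\max\{1,8\theta(1-\theta)\}$. This function is even,
periodic and Lipschitz. So $w=\sum_{j\ge0}c_j\cos(j\varphi)$ with $\sum_j\abs{c_j}<\infty$, by Parseval's
identity for $w'$ and Cauchy--Schwarz. By~\eqref{eq:cat}, $c_0=\av w=-k\log(\bstar/\sqrt8)$.

Put $F(z)=\exp\sum_jc_jz^j$ and $\gamma=\av{e^w}\le1$. Then $F$ has an absolutely convergent real power
series with constant term $e^{c_0}$, and $\abs F=e^w$ on the circle. Hence
\[
  \gamma^{-1}\bigl(e^w\pm\operatorname{Re}(z^{n+1}F(z))\bigr)
\]
are two probability densities with respect to the uniform law of $\varphi$. Their cosine coefficients
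agree up to order $n$, and they give $\cos((n+1)\varphi)$ the means $\pm e^{c_0}/(2\gamma)$. For either of
the induced priors $H$, therefore,
\[
  \rho\ge\frac{4^{-n}}{2\gamma}\Bigl(\frac{\sqrt8}{\bstar}\Bigr)^k,\qquad
  b_k=\frac{\av{e^wv_k}}\gamma=\frac{2^{2k-n}}\gamma\av{e^w(\theta(1-\theta))^k}\le\frac{2^{-n-k}}\gamma .
\]
For odd $n$ the second equality uses the symmetry $\theta\mapsto1-\theta$. The last inequality holds
because $e^w(\theta(1-\theta))^k\le8^{-k}$. Keeping only the term $s=k$ in~\eqref{eq:formula},
\[
  \Reg_n(H;\Gconst)\ \ge\ \frac1{16\gamma}\cdot\frac{\binom nk}{2^n}\cdot
  \Bigl(\frac{\bstar}4\Bigr)^{n-2k}\bstar^{-n}\ \ge\ \frac{\bstar^{-n}}{36\sqrt n},
\]
because $\gamma\le1$, $\binom nk\ge2^n/(2\sqrt n)$, $n-2k\in\{0,1\}$ and $\bstar/4>8/9$. This completes
the proof of Theorem~\ref{thm:eb}. \qed

\end{document}
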